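# Uncomputably Many Large Gains under Squeezing and Sandwich Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider mixed extensions of finite games with a fixed number of players, each having two pure strategies. Players take gradient projection steps, one at a time, in arbitrary order. A bounded squeezing potential limits the number of steps that gain at least $\varepsilon$. We construct a game with a Lipschitz potential of this kind in which that number, maximized over starting points and orders, outgrows every computable function of $1/\varepsilon$. Under the stronger sandwich property the number is $O(1/\varepsilon)$, but the constant has no computable bound in terms of the payoffs.

**Key words:** Potential games, gradient play, improvement paths, rate of convergence, Diophantine sets.

## 1 Introduction

A potential restrains repeated play, because every profitable deviation uses up part of its range. In an exact potential game [9] with $N$ players and payoffs in $[-1,1]$, a sequence of unilateral improvements contains at most $2N/\varepsilon$ moves that gain $\varepsilon$ or more.

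Ermoliev and Flåm [5] introduced two weaker notions that still keep this number finite. Their Theorems 4–7, on adjustment costs and gradient play, assume a bounded *squeezing* potential. Their Theorem 8, on divergent stepsizes, assumes the *sandwich property*. They leave rates of convergence open. So we ask: *how many large gains do these two hypotheses permit?*

We show that neither hypothesis yields a computable bound that holds for all orders of play. The examples are mixed extensions of finite games, with two pure strategies per player and a fixed number of players. Every move is a gradient projection step with unit stepsize. Only the starting point and the order of play are chosen adversely.

- For squeezing, Theorem 1 determines the worst case. In games with rational payoffs the number of gains of size $1/j$ is a lower semicomputable function of $j$. Every such function is matched or exceeded in some game with a Lipschitz generalized ordinal potential. In particular, one game outgrows all computable functions, and none of its continuous potentials is computable.
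- For the sandwich property, Theorem 2 turns any recursively enumerable set of integers into a game with uniformly bounded payoffs. If the set is finite and nonempty, the game has a Lipschitz ordinal potential with that property. The largest number of gains of size $1/10$ is then, up to a constant factor, the largest member of the set.

The earlier lower bounds that we know of are exponential [7], [10] or doubly exponential [1] in the size of the game. They concern exact potentials and count all rounds, whatever is gained in them. Ordinal potentials have been studied through weak improvement cycles [14] and through necessary or sufficient conditions [3], [6]. Our Corollary 2 shows that the existence of a continuous one is undecidable for mixed extensions. Replicator dynamics can simulate Turing machines in general matrix games [2], but there no potential is required. We borrow from Powell [11] the idea of travelling along lines on which the moving player is almost indifferent. Deriving uncomputable bounds from Diophantine equations is classical [4], [8]. The task here is to encode the equations in a finite game while retaining a potential on the whole strategy space.

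Section 2 gives definitions and upper bounds. Section 3 builds a ring of players, and Section 4 couples it to a system of equations. Section 5 exhibits the long plays. Section 6 derives the two theorems, and Section 7 notes their limits.

## 2 The Stage Game

Each of $N$ players has two pure strategies, and $x_i\in[0,1]$ is the probability that player $i$ assigns to the second. Expected payoffs $\pi_i$ are *multi-affine*, that is, affine in each variable. Conversely, any $N$ multi-affine functions on the cube define such a game. Payoffs are called rational or integer if they are so at pure profiles. The *marginal payoff* $g_i:=\partial\pi_i/\partial x_i$ does not depend on $x_i$.

A *move* changes one player's strategy. Its *gain* $\Delta\pi$ is the change in that player's payoff, and $\Delta P$ is the change in a given function $P$. An *improvement path* is a finite sequence of consecutive moves with positive gains.

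**Definition 1** *(Potentials [5], [9]) A function $P$ of mixed profiles is a generalized ordinal potential if $\Delta\pi>0\Rightarrow\Delta P>0$ for all moves. It is ordinal if the converse also holds. A generalized ordinal potential is squeezing if $\max\{0,\Delta\pi\}\to0$ along every sequence of moves with $\Delta P\downarrow0$. It has the sandwich property if there are numbers $w_i>0$ such that every move of player $i$ satisfies*
$$\Delta\pi\ge0\ \Rightarrow\ w_i\,\Delta P\ge\Delta\pi .$$

All potentials constructed below are Lipschitz, so they meet the continuity convention of [5]. A *gradient step* with stepsize $\rho_i>0$ replaces $x_i$ by the projection of $x_i+\rho_ig_i$ onto the player's interval. If it changes $x_i$, its gain is positive.

**Definition 2** *(Number of large gains) $M(\varepsilon)$ is the supremum, over all improvement paths, of the number of moves that gain at least $\varepsilon$. $M^\nabla(\varepsilon)$ is the same supremum over paths made of gradient steps with $\rho_i=1$.*

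Thus $M^\nabla\le M$. Since $g_i$ is independent of $x_i$, unit stepsizes are admissible in Theorem 5 of [5]. Any finite order of moves, continued cyclically, is almost cyclic in the sense of that theorem, for some period.

Write $\mathbb N=\{1,2,\dots\}$ and $\operatorname{osc}P=\sup P-\inf P$. A function $f$ on $\mathbb N$ is *lower semicomputable* if $\{(n,j)\in\mathbb N^2:n\le f(j)\}$ is recursively enumerable.

**Proposition 1** *(Upper bounds)*

*(i) A sandwich potential is bounded, and $M(\varepsilon)\le\max_iw_i\cdot\operatorname{osc}P/\varepsilon$.*

*(ii) A continuous generalized ordinal potential is bounded and squeezing.*

*(iii) Given a bounded squeezing potential, $M(\varepsilon)<\infty$ for all $\varepsilon>0$.*

*(iv) If payoffs are rational, $j\mapsto M(1/j)$ is lower semicomputable.*

**Proof.** (i) Let the players switch in turn to pure best replies. This ends at a pure profile and does not lower $P$. Pure worst replies give the opposite bound. The estimate is then immediate.

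(ii) The moves with $\Delta\pi\ge\varepsilon$ form a compact set, on which $\Delta P$ is continuous and positive.

(iii) By squeezing, $\Delta P$ is bounded away from zero on those moves.

(iv) For each $T$, the existence of an improvement path with $T$ moves, $n$ of which gain at least $1/j$, is a first-order statement about the real field. It is decidable by Tarski's theorem [13]. □

A routine closing argument shows that small moves between the large ones must play a part in any very large lower bound.

**Proposition 2** *(Large moves only) Suppose $|\pi_i|\le U$ for all $i$, and the game has a generalized ordinal potential. Then a path on which every move gains at least $\varepsilon$ has fewer than $(1+4NU/\varepsilon)^N$ moves.*

**Proof.** Divide the cube into $J^N$ cubes of side $1/J$, where $J=\lfloor4NU/\varepsilon\rfloor+1$. Suppose the path visits one of them twice. In the segment between the visits, redirect each mover's last move to the strategy he had at the first visit. Every gain changes by at most $4NU/J<\varepsilon$. We obtain a closed improvement path, which the potential excludes. □

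## 3 A Ring of Players

It is convenient to rescale each $[0,1]$ to an interval $X_i$ with rational endpoints. A unit stepsize in probabilities then becomes the stepsize $|X_i|^2$, where $|X_i|$ is the length. We specify marginal payoffs $g_i$ and put $\pi_i=x_ig_i$.

The ring has $m\ge2$ *cells*, numbered cyclically. Cell $k$ has eight players, named after their strategies:
$$p,q,\alpha,\gamma\in[-2,2],\qquad a,b,c\in[-4,24],\qquad\beta\in[0,\ell_k].$$
Here $\ell_k=1$ for $k<m$, and $\ell_m=5/4$. We omit the index $k$ where possible. Put
$$A=a+\alpha,\quad B=b+\beta,\quad C=c+\gamma,\quad Y=A+C,\quad u=B-p,\quad v=B-20-q.$$
Fix parameters $h_k\in[0,5/4]$ and $\eta\in[0,1]$. Let $\nu_1=1+\eta$, and $\nu_k=1$ for $k>1$. The marginal payoffs in cell $k$ are
$$\begin{aligned}
g_a&=u, & g_\alpha&=u-1, & g_p&=\nu_kq_{k-1}+20-A,\\
g_b&=Y, & g_\beta&=Y-1, &&\\
g_c&=v, & g_\gamma&=v-h_k, & g_q&=p_{k+1}+20-C.
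\end{aligned}\tag{1}$$

One may picture $\alpha,\beta,\gamma$ as tanks. Moves without gain can fill $\beta$ in portions of size $1$ and drain it, towards the next cell, in portions of size $h_k$. Spilling from a tank yields a gain. A tank of capacity $1$ passes its contents on without spilling when $1/h_k$ is an integer. Whatever passes from cell $m$ to cell $1$ is multiplied by $1+\eta$, and only this factor prevents the ring from having an exact potential. The next lemma charges the factor to the individual cells.

**Lemma 1** *(A potential for the ring) Let $e_k,\lambda_k\ge0$ with $\sum_ke_k=\eta$. Let $\varphi_k:\mathbb R\to[0,\lambda_k]$ be piecewise linear and $\lambda_k$-Lipschitz, with*
$$\varphi_k(y+h_k)=\varphi_k(y)\ \ (y\in\mathbb R),\qquad\varphi_k(y+1)=\varphi_k(y)+e_k\ \ (0\le y\le\ell_k-1).\tag{2}$$
*Then the function $\Phi$ defined in (4) below satisfies, for each player $i$ of cell $k$,*
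$$|\partial_i\Phi-g_i|\le(\lambda_k+28\eta)\,|g_i|\tag{3}$$
*at all but finitely many points of every segment on which only $x_i$ varies.*

**Proof.** Let $\{y\}$ be the fractional part of $y$, and put $\tilde\varphi(y)=\varphi(\{y\})-e\{y\}$. By (2), $\tilde\varphi$ is continuous, $1$-periodic and $(\lambda+e)$-Lipschitz. Its values lie in $[-e,\lambda]$, and $\tilde\varphi(\beta)=\varphi(\beta)-e\beta$ on $[0,\ell_k]$.

Let $[y]$ be the projection of $y$ onto $[-2,2]$, and let $\psi=\max\{0,1-|Y-1|\}$. Let $\chi(b)$ equal $1$ for $b\le5$, equal $0$ for $b\ge15$, and be affine in between. With $\omega_0=1$ and $\omega_k=1+e_1+\dots+e_k$, define
$$\begin{aligned}
E&=\sum_k\big\{\omega_{k-1}(Au+20p-\alpha)+\omega_k(Cv+20q-h_k\gamma+q\,p_{k+1})\big\},\\
T_k^-&=-eBC-\omega_{k-1}\beta+(1-\psi)\tilde\varphi(\beta)+\psi\,\tilde\varphi([p-b]),\\
T_k^+&=eAB-\omega_k\beta+(1-\psi)\varphi(\beta)+\psi\,\varphi([20+q-b]),\\
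\Phi&=E+\sum_k\big\{\chi(b_k)T_k^-+(1-\chi(b_k))T_k^+\big\}.
\end{aligned}\tag{4}$$
On each coordinate segment $\Phi$ is continuous and piecewise polynomial. Since $\omega_m=1+\eta$, we have, also for $k=1$,
$$\partial_iE=\omega_{k-1}g_i\ \ (i=p,a,\alpha),\qquad\partial_iE=\omega_kg_i\ \ (i=c,\gamma,q),$$
$$\partial_bE=\partial_\beta E=\omega_{k-1}Y+eC=\omega_kY-eA .$$

The strategy intervals give three facts.

- If $\psi>0$, then $Y<2$. As $A,C\ge-6$, this forces $A,C<8$, so $g_p,g_q\ge1$.
- If $b\le15$, then $|g_c|,|g_\gamma|\ge1$.
- If $b\ge5$, then $|g_a|,|g_\alpha|\ge1$.

Also $|B|\le26$, $\psi\le|Y|$, $1-\psi\le|Y-1|$, and the derivative $\psi'$ in $Y$ satisfies $|\psi'|\le1$.

Put $\Delta^-=\tilde\varphi([p-b])-\tilde\varphi(\beta)$ and $\Delta^+=\varphi([20+q-b])-\varphi(\beta)$. Note that $p-b=\beta-u$ and $20+q-b=\beta-v$, and that $\beta,\ \beta-1,\ \beta-h_k$ lie in $[-2,2]$. Periodicity therefore gives
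$$|\Delta^-|\le(\lambda+e)\min\{1,|u|,|u-1|\},\qquad|\Delta^+|\le\lambda\min\{1,|v|,|v-h_k|\}.$$
The partial derivatives are as follows. Each asterisk stands for a number of absolute value at most $\lambda+e$.

| $i$ | $\partial_i(E+T_k^-)$ | $\partial_i(E+T_k^+)$ |
|---|---|---|
| $a,\alpha$ | $\omega_{k-1}g_i+\psi'\Delta^-$ | $\omega_{k-1}g_i+eB+\psi'\Delta^+$ |
| $c,\gamma$ | $\omega_kg_i-eB+\psi'\Delta^-$ | $\omega_kg_i+\psi'\Delta^+$ |
| $b$ | $\omega_{k-1}Y+\psi\cdot\ast$ | $\omega_kY+\psi\cdot\ast$ |
| $\beta$ | $\omega_{k-1}(Y-1)+(1-\psi)\cdot\ast$ | $\omega_k(Y-1)+(1-\psi)\cdot\ast$ |
| $p$ | $\omega_{k-1}g_p+\psi\cdot\ast$ | $\omega_{k-1}g_p$ |
| $q$ | $\omega_kg_q$ | $\omega_kg_q+\psi\cdot\ast$ |

By the estimates above, the first column of derivatives obeys the bound (3) when $b\le15$, and the second does when $b\ge5$. Taking convex combinations proves (3), except for player $b$ when $5<b<15$.

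In that range $[p-b]=-2$ and $[20+q-b]=2$, so the asterisks in row $b$ vanish. The remaining term is $\chi'(b)(T_k^--T_k^+)$, where $|\chi'|=1/10$ and
$$|T_k^--T_k^+|=\big|-eBY+\psi\,(e\beta+\tilde\varphi(-2)-\varphi(2))\big|\le(\lambda+29e)|Y|.$$
Hence (3) holds there too. □

## 4 Arithmetic Controls

A *system* $F$ consists of multi-affine integer polynomials $F_1,\dots,F_d$ in $r\ge2$ variables. A *solution* is a common zero $n\in\mathbb N^r$.

We add $r+2$ players, called *controls*, with strategies $t_1,\dots,t_r,s,z\in[0,1]$. The payoff of each is his own strategy. Put $\tau=t_1\cdots t_r$, and define the multi-affine polynomials
$$Q_l=\tau F_l(1/t_1,\dots,1/t_r)\ \ (l\le d),\qquad Q_{d+1}=s-t_1,\qquad Q_{d+2}=z-t_2.$$
Let $S\ge2$ be the largest sum of absolute values of coefficients among the $Q_l$. Take $m=r+d+3$ cells, and set
$$\eta=\frac{\tau}{2^{r+5}S},\qquad\delta=\eta(1+s),$$
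$$h_k=t_k\ \ (k\le r),\qquad h_{r+l}=1+\frac{Q_l}{4S}\ \ (l\le d+2),\qquad h_m=1-\delta.\tag{5}$$
Note that $\eta\le t_1/256$. Substituting (5) in (1) gives multi-affine payoffs with rational coefficients. Call this game $G(F)$. It has $8m+r+2$ players, and its payoffs are bounded by an absolute constant.

Let $G'(F)$ arise from $G(F)$ by multiplying the eight payoffs of cell $m$ by $z$. Those payoffs did not involve $z$, so $G'(F)$ is multi-affine too.

Define
$$D=\sum_{k<m}h_k\operatorname{dist}(1,h_k\mathbb Z),\qquad\kappa(z)=\min\Big\{1,\ \inf_n\Big(\frac1{4n_1}+\max\Big\{0,z-\frac3{n_2}\Big\}\Big)\Big\},$$
the infimum being over all solutions. The function $\kappa$ is $1$-Lipschitz.

**Lemma 2** *(Near a solution) If $D<4\eta$, then $s\ge t_1/2\ge\kappa(z)$.*

**Proof.** Since $\eta>0$, all $t_k$ are positive. Let $n_k$ be an integer nearest to $1/t_k$. Then $1/2\le n_kt_k\le3/2$, and
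$$|t_k-1/n_k|=\operatorname{dist}(1,t_k\mathbb Z)/n_k\le2t_k\operatorname{dist}(1,t_k\mathbb Z).$$
So $\sum_{k\le r}|t_k-1/n_k|\le2D$. Next, $h_{r+l}\in[3/4,5/4]$ gives $\operatorname{dist}(1,h_{r+l}\mathbb Z)=|Q_l|/(4S)$, whence $|Q_l|\le6SD$.

On the unit cube, $Q_l$ is $S$-Lipschitz in each variable. Thus, for $l\le d$,
$$2^{-r}\tau\,|F_l(n)|\le\frac{|F_l(n)|}{n_1\cdots n_r}=|Q_l(1/n_1,\dots,1/n_r)|\le8SD<2^{-r}\tau .$$
The integer $F_l(n)$ must vanish, so $n$ is a solution.

Moreover, $|s-t_1|$ and $|z-t_2|$ are at most $6SD<\tau/2$. Therefore $s\ge t_1/2$ and $z\le3t_2/2\le3/n_2$. It follows that $\kappa(z)\le1/(4n_1)\le t_1/2$. □

**Proposition 3** *(A potential for the whole game) There is a Lipschitz function $P$, with $\operatorname{osc}P$ bounded in terms of $r$ and $d$ alone, such that every move in $G(F)$ satisfies $\Delta P=\theta\,\Delta\pi$ for some number $\theta$. One can take $\theta\ge\kappa(z)/4$ if the mover belongs to cell $m$, and $\theta\ge1/4$ otherwise.*

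**Proof.** First fix the controls. Put $\sigma=\max\{s,\ t_1/2,\ \kappa(z)\}\in[0,1]$, and
$$\lambda_m=\frac1{1+\sigma},\qquad\varphi_m(y)=\lambda_m\operatorname{dist}(y,h_m\mathbb Z),\qquad e_m=\lambda_m\delta .$$
For $0\le y\le1/4$ we have $y+\delta\le h_m/2$. So $\varphi_m(y)=\lambda_my$ and $\varphi_m(y+1)=\lambda_m(y+\delta)$, and (2) holds for cell $m$.

The part of $\eta$ not yet assigned is
$$R=\eta-e_m=\eta\,\frac{\sigma-s}{1+\sigma}\in[0,\eta].$$
If $D<4\eta$, Lemma 2 gives $\sigma=s$ and $R=0$. Hence $R\le D/4$ in all cases. Let $\mu=R/D$, with $\mu=0$ if $D=0$. For $k<m$ put
$$\xi_k(y)=h_k\min\{\operatorname{dist}(y,h_k\mathbb Z),\operatorname{dist}(1,h_k\mathbb Z)\},$$
$$\varphi_k=\mu\xi_k,\qquad\lambda_k=\mu h_k,\qquad e_k=\varphi_k(1).$$
As $\ell_k=1$ and $\varphi_k(0)=0$, condition (2) holds. Also $\sum_{k<m}e_k=\mu D=R$. So Lemma 1 applies and furnishes $\Phi$.

For $k<m$ we have $1-\lambda_k-28\eta\ge1-5/16-28/256>1/4$. For cell $m$, use $\eta\le t_1/256\le\sigma/128$ to get
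$$1-\lambda_m-28\eta\ge\sigma/2-\sigma/4\ge\kappa(z)/4 .$$
Since $g_i$ is constant during a move of player $i$, integrating (3) proves the assertion, with $\Phi$ in place of $P$, for all players in the ring.

Now let the controls vary. For $|y|\le2$, the function $h\mapsto h\operatorname{dist}(y,h\mathbb Z)$ is $4$-Lipschitz on $[0,5/4]$. Indeed, for $h>0$ the distance is at most $h/2$, and it is piecewise affine in $h$ with slopes at most $2/h+1/2$ in absolute value. Consequently $D$, $R$, $e_m$, $\varphi_m(y)$ and $\xi_k(y)$ are Lipschitz in the controls.

So is $\varphi_k(y)=R\,\xi_k(y)/D$ for $k<m$. This is because $0\le R,\xi_k(y)\le D$, and the map $(y_1,y_2,y_3)\mapsto y_1y_2/y_3$, set to $0$ at the origin, is Lipschitz on the convex cone $0\le y_1,y_2\le y_3$.

Formula (4) evaluates the $\varphi_k$ only on $[-2,2]$. Hence $\Phi$ is bounded and Lipschitz in all variables, with constants depending only on $r$ and $d$. If $L$ is such a Lipschitz constant, then
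$$P=\Phi+(L+1)(t_1+\dots+t_r+s+z)$$
also gives $\theta\ge1$ for the controls. □

## 5 Protracted Gradient Play

When the controls encode a solution, the ring can run for a very long time. Cell $m$ retains $\delta$ on each circuit, and from time to time it spills what it has collected. The factor $1+\eta$ replaces almost all of this loss.

**Proposition 4** *(Many large gains) Let $n$ be a solution of $F$, and fix stepsizes $\rho_i\ge1$ on the intervals $X_i$. Then $G(F)$ has an improvement path of gradient steps, at least $n_1$ of which gain $1/10$ or more. The same holds for $G'(F)$ with $1/(10n_2^2)$ in place of $1/10$.*

**Proof.** Keep the controls at $t_k=1/n_k$, $s=1/n_1$, $z=1/n_2$. Then all $Q_l$ vanish. Putting $n_k=1$ for $r<k\le m$, we have $h_k=1/n_k$ for every $k<m$. We first describe a reference path, and then follow it by gradient steps.

*The reference path.* Initially $a_1=20$, and all other ring strategies are $0$. The cells take turns in the order $1,\dots,m$, and $m$ turns make a *circuit*. Primes refer to cell $k+1$, and $h=h_k$.

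The turn of cell $k$ consists of lines 1–3 of the table, then $n_k$ passes through lines 4–15, then lines 16–17. Except in line 16, the mover proceeds until the *target* is zero. The last column is used later.

| Line | Mover | Target | Result | Sign |
|---|---|---|---|---|
| 1 | $a\downarrow$ | $g_\beta$ | $A=1$ | $+$ |
| 2 | $\beta\uparrow$ | $g_\alpha$ | $B=1$; $\beta$ rises by $1$ | $-$ |
| 3 | $\alpha\downarrow$ | $g_b$ | $A=0$; $\alpha$ falls by $1$ | $+$ |
| 4 | $b\uparrow$ | $g_\gamma$ | $B=20+h$ | $+$ |
| 5 | $\gamma\uparrow$ | $g_\beta$ | $C=1$; $\gamma=1$ | $-$ |
| 6 | $\beta\downarrow$ | $g_c$ | $B=20$; $\beta$ falls by $h$ | $+$ |
| 7 | $c\uparrow$ | $g_q$ | $C=20$ | $-$ |
| 8 | $q\downarrow$ | $g_\gamma$ | $q=-h$ | $-$ |
| 9 | $a'\uparrow$ in the first pass, later $\downarrow$ | $g_{p'}$ | $A'=20-\nu'h$ | $-$ |
| 10 | $p'\downarrow$ | $g_{\alpha'}$ | $p'=-1$ | $+$ |
| 11 | $\gamma\downarrow$ | $g_q$ | $C=19$; $\gamma=0$ | $+$ |
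| 12 | $q\uparrow$ | $g_c$ | $q=0$ | $-$ |
| 13 | $\alpha'\uparrow$ | $g_{p'}$ | $A'=20$; $\alpha'$ rises by $\nu'h$ | $+$ |
| 14 | $p'\uparrow$ | $g_{a'}$ | $p'=0$ | $-$ |
| 15 | $c\downarrow$ | $g_b$ | $C=0$ | $+$, but $-$ in the last pass |
| 16 | $\beta\downarrow$, only if $k=m$ and $\beta\ge1/8$ | none | $\beta=0$ | |
| 17 | $b\downarrow$ | $g_a$ | $B=0$ | $+$ |

At the start of the turn of cell $k$ we have $A_k=20$. All other values of $A,B,C,p,q,\gamma$ in the ring are zero. The results in the table follow from (1), and they reproduce this pattern for cell $k+1$. Call line 16 a *discharge*.

Perform $J=1/(4\eta s)$ circuits; this is an integer. We check feasibility.

- For $k<m$, $\beta_k$ goes from $0$ to $1$ and back in each circuit. So does $\alpha_k$ for $k>1$.
- $\beta_m$ starts each turn below $1/8$ and rises by $1$. After line 6 it exceeds its starting value by $\delta$. It stays in $[0,5/4]$.
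- In each circuit $\alpha_1$ falls by $1$ and then rises by $(1+\eta)(1-\delta)$. The net loss is $\eta(s+\delta)\le2\eta s$, so $\alpha_1$ stays in $[-3/2,0]$.
- $A,B,C$ stay in $[0,21]$, and $p,q,\gamma$ stay in $[-1,1]$.

Thus the path is feasible, and every ring strategy other than the $\beta_k$ remains in the interior of its interval.

Altogether $\beta_m$ collects $J\delta\ge n_1/4$. Each discharge removes less than $1/4$, and less than $1/8$ remains at the end. So there are at least $n_1$ discharges.

*Following the path.* Outside line 16, the mover's own marginal payoff was the target of an earlier line and has not changed since. The earlier line is the preceding one, with these exceptions:

| Line | Earlier line |
|---|---|
| 1 | last line 14 of the preceding turn |
| 4, in later passes | 15 |
| 9, in the first pass | line 17 of the previous turn of cell $k+1$ |
| 9, in later passes | 14 |
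| 11, 13, 15, 17 | 8, 10, 12, 15, respectively |

In each case the sign listed for the earlier line agrees with the mover's direction. Where there is no earlier turn, we supply the sign by changing the starting point to $b_1=-\zeta$ and $b_k=\zeta$ for $k>1$, with $\zeta>0$ small.

We claim that gradient steps can carry out the lines so that each target is left strictly with the listed sign, and so that the profile after each line tends to the reference profile as $\zeta\to0$. Discharges are made in the same turns as on the reference path. We argue by induction over the finitely many lines.

Outside line 16, the mover's marginal payoff has the required strict sign and tends to zero with $\zeta$. It is constant while he alone moves. So he advances in equal steps whose length tends to zero. The target is affine in his strategy, with slope $\pm1$. Let him stop at the last step strictly before its zero, or at the first step strictly after it, whichever gives the listed sign. The stopping point tends to the reference point.

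Only $\beta$ can meet an endpoint of his interval. In lines 2 and 6 the listed sign is the one that holds *before* the zero. If he reaches the endpoint first, he stops there, and the sign is correct. The reference point is feasible, so this stopping point tends to it as well. In line 16 we have $g_\beta\to-1$, and finitely many steps bring $\beta$ to $0$. This proves the claim. It holds equally in $G'(F)$, where some marginal payoffs carry the positive factor $z$.

Consider finally the first step of a discharge whose reference level is $\beta^*\in[1/8,1/4)$. In $G(F)$ its gain tends to $\beta^*\ge1/8$. In $G'(F)$ its gain tends to $z\min\{\beta^*,\rho_\beta z\}\ge z^2/8$. Taking $\zeta$ small completes the proof. □

## 6 Rates of Convergence

We use the theorem of Davis, Putnam, Robinson and Matiyasevich [4], [8]. It states that every recursively enumerable set $U\subseteq\mathbb N^3$ has the form $\{y:\ H(y,y')=0\text{ for some }y'\in\mathbb N^l\}$, for some $l$ and some integer polynomial $H$.

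**Lemma 3** *(Systems of fixed size) There are integers $r,d$ and an algorithm which, given a program enumerating $W\subseteq\mathbb N^2$, produces a system of $d$ polynomials in $r$ variables such that $W=\{(n_1,n_2):n\text{ is a solution}\}$.*

**Proof.** Apply the cited theorem to the triples $(n_1,n_2,e)$ such that program $e$ enumerates $(n_1,n_2)$. Substitute the given $e$ into $H$. Replace each power of a variable by a product of distinct copies, and add linear equations equating the copies with the variable. The numbers of variables and equations can be taken independent of $e$. □

From now on $r$ and $d$ are these integers, and $N=8(r+d+3)+r+2$.

**Theorem 1** *(Large gains under squeezing) For every lower semicomputable $f:\mathbb N\to\mathbb N$ there is an $N$-player game, with two pure strategies per player and integer payoffs, such that*

- *its mixed extension has a Lipschitz generalized ordinal potential, which is bounded and squeezing;*
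- *$f(j)\le M^\nabla(1/j)\le M(1/j)<\infty$ for all $j\in\mathbb N$.*

*Conversely, in every two-strategy game with rational payoffs and a bounded squeezing potential, $j\mapsto M(1/j)$ is finite and lower semicomputable.*

**Proof.** The set
$$W=\{(n_1,n_2):\ n_1\le f(j)\text{ for some }j<(n_2+1)^2\}$$
is recursively enumerable. Let $F$ be its system.

We have $\kappa(z)>0$ for every $z>0$. Indeed, solutions with $3/n_2\le z/2$ contribute at least $z/2$ to the infimum. The other solutions have $n_2<6/z$, and so have bounded $n_1$.

In $G'(F)$ a player of cell $m$ can gain only when $z>0$. Hence the function $P$ of Proposition 3 is a generalized ordinal potential for $G'(F)$. Multiply all payoffs by an integer $\Lambda\ge10$ that clears denominators; $P$ remains a potential. Unit stepsizes in probabilities for the new game correspond to stepsizes $\Lambda|X_i|^2\ge1$ in $G'(F)$.

Given $j$, choose a solution with $n_1=f(j)$ and $n_2=\lfloor\sqrt j\rfloor$. Proposition 4 yields $f(j)$ steps that each gain at least $\Lambda/(10n_2^2)\ge1/j$. The remaining assertions follow from Proposition 1. □

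Call a function $P$ on the cube *computable* if some algorithm, given $l$, returns a rational polynomial uniformly within $1/l$ of $P$.

**Corollary 1** *(One game without a computable rate) There is a finite game, with integer payoffs and a Lipschitz generalized ordinal potential on mixed profiles, in which $M^\nabla(1/j)$ eventually exceeds every computable function of $j$. No generalized ordinal potential of its mixed extension is computable.*

**Proof.** Let $f(j)$ be one more than the largest output of the first $j$ programs on inputs up to $j$, counting only halting runs. Put $f(j)=1$ if there are none. This function is lower semicomputable and eventually exceeds every computable function. Apply Theorem 1.

Suppose a computable potential $P$ exists. It is continuous. Given $j$, search for an $l$ whose polynomial rises by at least $3/l$ on every move gaining at least $1/j$. Each test is decidable [13], and compactness ensures success. Then $\Delta P\ge1/l$ on those moves, so $M(1/j)\le l\operatorname{osc}P$. This is a computable bound, a contradiction. □

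The sandwich property restores the rate $O(1/\varepsilon)$, by Proposition 1. The difficulty then moves into the constant.

**Theorem 2** *(Large gains under the sandwich property) There are a constant $\Lambda_0$ and an algorithm with the following property. Given a program enumerating $V\subseteq\mathbb N$, it produces an $N$-player game, with two pure strategies per player and rational payoffs in $[-\Lambda_0,\Lambda_0]$, such that*

*(i) $M^\nabla(1/10)\ge n$ for every $n\in V$;*

*(ii) if $n\in\mathbb N$ and $V\subseteq\{1,\dots,n\}$, then the mixed extension has a Lipschitz ordinal potential $P$ with $\operatorname{osc}P\le\Lambda_0$ and with the sandwich property for $w_i=16n$. In particular, $M(\varepsilon)\le16\Lambda_0n/\varepsilon$.*

**Proof.** Let $F$ be the system for $V\times\{1\}$, and take the game $G(F)$. Proposition 4, with $\rho_i=|X_i|^2$, gives (i).

Under the hypothesis of (ii) we have $\kappa\ge1/(4n)$ throughout. By Proposition 3, every move then satisfies $\Delta P=\theta\,\Delta\pi$ with $\theta\ge1/(16n)$. So $P$ is ordinal and has the sandwich property. The bounds on payoffs and on $\operatorname{osc}P$ depend only on the fixed numbers $r$ and $d$. □

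**Corollary 2** *(No computable constant, and no test) Consider mixed extensions of $N$-player games with two pure strategies per player and rational payoffs in $[-\Lambda_0,\Lambda_0]$.*

*(i) No algorithm computes an upper bound for $M^\nabla(1/10)$ from the payoff table, even if it need only work on games that have a Lipschitz ordinal potential with the sandwich property.*

*(ii) The games with a sandwich potential form a set that is neither recursively enumerable nor the complement of such a set. The same is true for bounded squeezing potentials, for continuous ordinal potentials, and for continuous generalized ordinal potentials.*

**Proof.** (i) Given a program, let $V$ consist of its running time if it halts, and be empty otherwise. In both cases Theorem 2 gives a game of the stated kind. A computed bound on $M^\nabla(1/10)$ would bound the running time, and so decide the halting problem.

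(ii) If $V$ is finite, the game of Theorem 2 has a potential of all four kinds. If $V$ is infinite, then $M(1/10)=\infty$, and by Proposition 1 it has none of them. Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete [12], so neither it nor its negation is recursively enumerable. □

## 7 Concluding Remarks

The lower bounds also apply to the averaging rule in Section 7 of [5], where each player has his own stepsizes. Every improving move in our games is a step towards a pure best reply, and the summability conditions there do not restrict a finite initial segment.

Our paths keep some players waiting for a long time. They are almost cyclic only with a period that depends on the path. We therefore claim no lower bound for gradient play with a prescribed period, nor for fictitious play with the common stepsize $1/(t+1)$. What the theorems show is that a computable rate needs some restriction beyond the existence of a squeezing or sandwich potential. Proposition 2 gives one that suffices: players move only for a gain above a fixed threshold.

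The number $N$ comes from a universal Diophantine equation, and we have made no attempt to reduce it. We do not know the least number of players for which Theorems 1 and 2 hold.
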